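# On the Nonexistence of Closed-Form Optimal Power Control for Bernoulli Energy Harvesting with Finite Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider an energy harvesting transmitter that has a finite battery, sends over an additive white Gaussian noise channel, and sees the next $w$ energy arrivals. For Bernoulli arrivals, explicit optimal policies are known when $w=0$ and $w=\infty$. For the windows in between, Zibaeenejad, Yang, and Chen characterized the optimum by an infinite system of equations. We prove that this system has no closed-form solution. For every finite $w\ge1$, every arrival probability in $(0,1)$, and every channel gain, neither the optimal action with no arrival in sight (as a function of the battery level) nor the maximum throughput (as a function of the battery capacity) satisfies an algebraic differential equation on any interval. This holds even if the coefficients may be arbitrary functions meromorphic on the upper half-plane and near the interval. At low battery levels, the conclusion for the policy extends to nondegenerate i.i.d. arrivals with an isolated atom at zero, such as Poisson arrivals. For Bernoulli arrivals, we also find the exact convergence rate of the two finite-dimensional approximations proposed by those authors.

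## I. Introduction

A transmitter that relies on energy harvesting (EH) must decide in each time slot how much of its stored energy to spend. The best decision depends on what it knows about future energy arrivals, and most of the literature treats one of two extremes.

In offline power control, all arrivals are known in advance and the optimal allocation can be constructed explicitly [1], [2]. In online power control, only past and present arrivals are known. The main solved case is that of Bernoulli arrivals, where each slot brings either a full recharge or nothing. The optimal policy is then piecewise affine [3], [4]. Recent work on more general settings has developed simple approximate policies, including linear [5] and clipped affine ones [6]. Reference [6] also treats one-step lookahead.

Zibaeenejad, Yang, and Chen [7] connected the two extremes by giving the transmitter a lookahead window of size $w$. For Bernoulli arrivals, they showed that the optimal policy is determined by the unique solution of an infinite nonlinear system. They did not solve this system, but enclosed its solution between those of two finite-dimensional convex programs. They noted that the convergence rate was unknown, and observed numerically that one approximation is much more accurate than the other.

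In this paper, we determine how much more explicit their solution can be made. For the additive white Gaussian noise (AWGN) channel and $1\le w<\infty$, we prove the following.

1. For Bernoulli arrivals, the optimal policy is obtained by inverting one meromorphic function whose Taylor coefficients are given recursively (Theorem 1).
2. Neither this policy nor the maximum throughput has a closed form (Theorem 2). Our notion of closed form allows the standard special functions, integrals, and solutions of algebraic differential equations. It covers the known formulas for $w=0$ and $w=\infty$. There are no exceptional parameter values.
3. The same policy is optimal, at low battery levels with no arrival in sight, for every nondegenerate i.i.d. arrival process with an isolated atom at zero (Theorem 3). The impossibility therefore extends to these processes.
4. The two approximations in [7] converge at the same geometric rate, which we determine exactly, together with the limiting ratio of their errors (Theorem 4).

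Both [6] and [7] remark that closed forms are often out of reach, but we know of no earlier proof of this kind for EH power control. For one-bit MIMO channels, exact capacity expressions have been excluded through non-analyticity [8]. That route is unavailable here, because our functions are analytic.

The model for Theorem 2 is Hölder's theorem that the gamma function satisfies no algebraic differential equation [9]. Similar results are known for linear difference equations [10] and for the iteration of rational maps of one variable [11]. Our recursion is a nonlinear map of the plane, of the type also met in buffer-stock saving [12]. Birational surface maps that preserve a foliation, which corresponds to a first-order equation, are studied in [13]. We must exclude equations of every order for one particular invariant curve.

Three earlier ideas guide the proof. Theorem 1 uses Poincaré's parametrization of invariant curves [14]. Following a singularity along an orbit is the idea of the singularity confinement test [15]. The reduction from meromorphic to rational coefficients is in the spirit of a theorem of Steinmetz [16]. We prove the versions that we need.

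Section II recalls the model and defines closed forms. Sections III–V state the results, Section VI evaluates the constants, and Section VII concludes. Most proofs are in the appendices.

*Notation:* $\mathbb H$ is the open upper half-plane and $\mathbb E$ denotes expectation. A meromorphic function is *real* if it maps $\mathbb R$ into $\mathbb R\cup\{\infty\}$. We write $a_N\sim b_N$ if $a_N/b_N\to1$.

## II. Problem Definitions

The battery has capacity $B>0$, and the arrivals $E_\tau$ are i.i.d. copies of a nonnegative random variable $E$. In slot $\tau$, the transmitter observes the state $S_\tau=(B_\tau,E_{\tau+1},\ldots,E_{\tau+w})$ and spends $A_\tau\in[0,B_\tau]$. It earns $\frac12\log(1+\gamma A_\tau)$, and the battery level becomes
$$B_{\tau+1}=\min\{B_\tau-A_\tau+E_{\tau+1},B\}.$$
The maximum long-term average reward is $\Gamma^*$. By rescaling energy and reward, we may take the reward to be
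$$\mathcal R(x)=\ln(1+x)$$
for every $\gamma>0$. Unless stated otherwise, $1\le w<\infty$ and the arrivals are Bernoulli: $E=B$ with probability $p\in(0,1)$, and $E=0$ with probability $q\triangleq1-p$.

We use the following results of [7, Sec. IV and Ths. 4–7]. When an arrival is in sight, it is optimal to spread the stored energy evenly until that arrival. Otherwise the transmitter spends some amount $\xi_i$ in the $i$th slot since the last recharge. Put $r_i\triangleq B-\sum_{j\le i}\xi_j$. The resulting throughput is
$$\mathcal G(B)+pq^w\sum_{k=1}^\infty q^{k-1}\Big(\mathcal R(\xi_k)+pw\,\mathcal R\big(\tfrac{r_k}{w}\big)\Big),\tag{1}$$
where $\mathcal G(B)\triangleq\sum_{k=1}^wp^2q^{k-1}k\mathcal R(B/k)$.

Over nonnegative sequences with sum at most $B$, the expression (1) has maximum $\Gamma^*$ and a unique maximizer $(\xi_i^*)$. This maximizer satisfies $0<\xi_i^*<r_i^*/w$. It is the unique nonnegative solution, with sum $B$, of
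$$\mathcal R'(\xi_i)=p\,\mathcal R'(r_i/w)+q\,\mathcal R'(\xi_{i+1}),\qquad i\ge1.\tag{2}$$
We write
$$\omega(b)\triangleq\xi_1^*\big|_{B=b}$$
for the optimal action at battery level $b$ when no arrival is in sight.

The two approximations in [7] maximize, under the same constraints,
$$\mathcal G(B)+pq^w\Bigg(\sum_{k=1}^Nq^{k-1}\mathcal R(\xi_k)+\sum_{k=1}^{N-1}pq^{k-1}w\mathcal R\big(\tfrac{r_k}{w}\big)+q^{N-1}\,\mathbb E\Big[K\mathcal R\big(\tfrac{r_N}{K}\big)\Big]\Bigg)\tag{3}$$
for two choices of the random variable $K$.

- The *truncated* problem has $K=w$. Its maximizer is $(\underline\xi_i^{(N)})$, and its value is $\underline\Gamma_N\le\Gamma^*$.
- The *genie-aided* problem has $P\{K=k\}=pq^{k-w}$ for $k\ge w$. Its maximizer is $(\overline\xi_i^{(N)})$, and its value is $\overline\Gamma_N\ge\Gamma^*$.

Both maximizers are positive and converge termwise to $(\xi_i^*)$. They satisfy (2) for $i<N$, together with
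$$\mathcal R'(\xi_N)=\mathbb E\,\mathcal R'(r_N/K).\tag{4}$$

**Definition 1.** Let $B_0\in\mathbb R$. Let $\mathbb F$ be the field of functions that are meromorphic on the union of $\mathbb H$ and some disc centered at $B_0$. A function $h$, meromorphic near $B_0$, has a *closed form at* $B_0$ if
$$P(h,h',\ldots,h^{(n)})=0\quad\text{near }B_0$$
for some $n\ge0$ and some nonzero polynomial $P$ with coefficients in $\mathbb F$.

*Remark 1.* The field $\mathbb F$ is very large. For $B_0>0$, it contains all powers of $B$, the logarithm, and the gamma and zeta functions. It also contains $\mathbb E\ln(1+BZ)$ for every nonnegative random variable $Z$ with finite mean.

A function has a closed form exactly when it and its derivatives generate a field of finite transcendence degree over $\mathbb F$. Closed forms are therefore preserved by:

- arithmetic operations, differentiation, and indefinite integration;
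- solving algebraic equations or algebraic differential equations with closed-form coefficients;
- substitution into an analytic function that satisfies an algebraic differential equation with polynomial coefficients, such as an elementary, Bessel, hypergeometric, elliptic, or Lambert $W$ function, or a local inverse of one of these.

*Remark 2.* Both extreme models have closed forms. For $w=0$, the policy is piecewise affine and the throughput is piecewise elementary [3], [4], so both have closed forms outside a discrete set. For $w=\infty$, the action is linear in the battery level, and the throughput $\sum_{k\ge1}p^2q^{k-1}k\mathcal R(B/k)$ belongs to $\mathbb F$.

## III. A Meromorphic Parametrization of the Optimal Sequence

Linearizing (2) at zero leads to the polynomial
$$\chi(t)\triangleq(1-t)(1-qt)-pt/w.$$
We have $\chi(\frac w{w+1})=q/(w+1)^2>0>\chi(1)$. Hence $\chi$ has a root
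$$\lambda\in\Big(\frac{w}{w+1},1\Big),$$
and its other root is $1/(q\lambda)>1$.

**Theorem 1.** There is a real meromorphic function $\mathcal B$ on $\mathbb C$, with $\mathcal B(0)=0$ and $\mathcal B'(0)=1$, such that $\mathcal B$ and $\mathcal X(z)\triangleq\mathcal B(z)-\mathcal B(\lambda z)$ have the following properties.

1) They satisfy
$$\frac1{1+\mathcal X(z)}=\frac p{1+\mathcal B(\lambda z)/w}+\frac q{1+\mathcal X(\lambda z)}.\tag{5}$$

2) Both map $\mathbb H$ into $\mathbb H$. Their poles are real and simple, and their derivatives are positive at all other real points.

3) $\mathcal B$ maps $[0,\infty)$ bijectively onto itself. If $z>0$ and $\mathcal B(z)=B$, then
$$\xi_i^*=\mathcal X(\lambda^{i-1}z),\qquad r_i^*=\mathcal B(\lambda^iz).$$

In particular, $\omega=\mathcal X\circ\mathcal B^{-1}$ is analytic on a neighborhood of $[0,\infty)$.

*Remark 3.* Write $\mathcal B(z)=\sum_m\beta_mz^m$. For $m\ge2$, the coefficient of $z^m$ in (5) expresses $\chi(\lambda^m)\beta_m$ as a polynomial in $\beta_1,\ldots,\beta_{m-1}$. Since $\chi(\lambda^m)>0$, this determines all the coefficients.

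The throughput is recovered from the policy by one integration.

**Proposition 1.** For Bernoulli arrivals,
$$\Gamma^*(B)=\mathcal G(B)+pq^w\int_0^B\frac{db}{1+\omega(b)}.\tag{6}$$
The same formula holds for $\underline\Gamma_N$ and $\overline\Gamma_N$, with $\omega(b)$ replaced by $\underline\xi_1^{(N)}|_{B=b}$ and $\overline\xi_1^{(N)}|_{B=b}$, respectively.

## IV. Nonexistence of Closed Forms

### A. Bernoulli Energy Arrivals

The following theorem is our main result.

**Theorem 2.** Consider the AWGN reward and Bernoulli arrivals with $p\in(0,1)$, and let $1\le w<\infty$. As functions of $B$, none of $\Gamma^*,\xi_1^*,\xi_2^*,\ldots$ has a closed form at any $B_0\ge0$. In particular, the optimal policy $\omega$ has no closed form at any battery level.

The proof has two parts. The first treats polynomial coefficients.

**Proposition 2.** There is no nonzero complex polynomial $P$ such that $P(b,\omega(b),\ldots,\omega^{(n)}(b))=0$ on an interval, for any $n\ge0$.

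The reason is a dimension count. Viewed as a map of the complex plane, the recursion (2) collapses a line to a point, and that point has an infinite orbit. An equation of minimal order $n\ge1$ for $\omega$ would be preserved by the map. It would then have an $n$-parameter family of solutions through each point of the orbit. Together these families amount to $n+1$ parameters, which is too many.

The second part removes the restriction on the coefficients.

**Proposition 3.** Let $h_1,\ldots,h_\ell$ be real meromorphic functions on $\mathbb C$. Suppose that
$$\sum_{j=1}^\ell F_j(\mathcal B(z))\,h_j(z)=0\quad\text{on }\mathbb H,\tag{7}$$
where the $F_j$ are meromorphic on $\mathbb H$ and not all zero. Then (7) also holds with rational functions $F_j$, not all zero.

*Proof of Theorem 2:* Suppose that $\omega$ has a closed form at $B_0$. Then $\sum_jF_jm_j=0$ near $B_0$, where the $m_j$ are distinct monomials in $\omega$ and its derivatives, and the $F_j\in\mathbb F$ are not all zero. We have
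$$\omega^{(k)}\circ\mathcal B=\Big(\frac1{\mathcal B'}\frac d{dz}\Big)^k\mathcal X.$$
So each $h_j=m_j\circ\mathcal B$ extends to a real meromorphic function on $\mathbb C$. Since $\mathcal B(\mathbb H)\subset\mathbb H$, the identity theorem gives (7) on all of $\mathbb H$. By Proposition 3, the $m_j$ are linearly dependent over the rational functions. This contradicts Proposition 2.

By (6), a closed form for $\Gamma^*$ would give one for $\omega$.

Finally, iterating (2) gives $\xi_i^*=Q_i(B,\omega(B))$ for a rational function $Q_i(b,x)$ that is regular at the origin. The Jacobian of the step $(r_{i-1},\xi_i)\mapsto(r_i,\xi_{i+1})$ at the origin is
$$\begin{pmatrix}1&-1\\-p/(wq)&(1+p/w)/q\end{pmatrix}.$$
All its powers have positive diagonal entries, so $Q_i$ depends on $x$. Hence $\omega$ is algebraic over $\mathbb C(B,\xi_i^*)$, and a closed form for $\xi_i^*$ would again give one for $\omega$. ∎

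For a fixed capacity, the function $\omega$ is used only at the levels $r_i^*$. The next result addresses this case.

**Corollary 1.** Under the assumptions of Theorem 2, fix $B>0$.

1) If $h$ is analytic at $0$ and $h(r_i^*)=\xi_{i+1}^*$ for all large $i$, then $h$ has no closed form at $0$.

2) The sequence $(\xi_i^*)$ satisfies no nontrivial homogeneous linear recurrence with coefficients polynomial in $i$.

*Remark 4.* Theorems 1 and 2 locate the limit of explicitness. The policy becomes expressible if one may invert an arbitrary meromorphic function and substitute the result into another, but the operations in Remark 1 do not suffice.

The reward also matters. For an increasing, strictly concave quadratic reward on $[0,B]$, equation (2) is linear and is solved by $\xi_i=(1-\lambda)\lambda^{i-1}B$.

### B. Packetized Energy Arrivals

We call the arrivals *packetized* if
$$p\triangleq P\{E>0\}\in(0,1)\quad\text{and}\quad P\{0<E<\eta\}=0\ \text{ for some }\eta>0.$$
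Poisson, binomial, and geometric numbers of energy units are examples. The Bellman equation of [7, Th. 1] is
$$g+\mathcal H(b,e_1,\ldots,e_w)=\sup_{0\le a\le b}\Big(\mathcal R(a)+\mathbb E\,\mathcal H\big(\min\{b-a+e_1,B\},e_2,\ldots,e_w,E\big)\Big).\tag{8}$$

**Theorem 3.** Consider the AWGN reward and packetized i.i.d. arrivals, and let $B>0$ and $1\le w<\infty$. Let $(g,\mathcal H)$ be a bounded measurable solution of (8), and let $\mathcal A^*$ be a measurable policy attaining the supremum. Then there is $b_0>0$ such that
$$\mathcal A^*(b,0,\ldots,0)=\omega(b),\qquad0<b<b_0,$$
where $\omega$ is the Bernoulli policy with parameter $p=P\{E>0\}$. Consequently, $\mathcal A^*(\cdot,0,\ldots,0)$ has no closed form at any point of $(0,b_0)$.

*Remark 5.* Such $g$, $\mathcal H$, and $\mathcal A^*$ exist by the standard vanishing-discount argument. Indeed, after the arrivals are clipped at $B$, the discounted value functions are $1$-Lipschitz in each coordinate of $[0,B]^{w+1}$.

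Reference [7, Sec. VI] uses $\omega$ as a heuristic for general arrivals, with $p$ set to the mean-to-capacity ratio. In the regime of Theorem 3, the heuristic becomes exact when $p$ is set to $P\{E>0\}$.

## V. Exact Accuracy of the Finite-Dimensional Approximations

We return to Bernoulli arrivals. Define
$$s^*\triangleq\frac{1-\lambda}\lambda,\qquad\underline s\triangleq\frac1w,\qquad\overline s\triangleq\sum_{k=w}^\infty\frac{pq^{k-w}}k,$$
and
$$\underline\kappa\triangleq\frac{\underline s-s^*}{\underline s+1-q\lambda},\qquad\overline\kappa\triangleq\frac{s^*-\overline s}{\overline s+1-q\lambda},\qquad\rho\triangleq q\lambda^2.$$

**Theorem 4.** Under the assumptions of Theorem 2, fix $B>0$. Then $\underline\kappa$ and $\overline\kappa$ are positive. There are positive constants $C_0,C_1,\ldots$, depending on $p$, $w$, and $B$, such that as $N\to\infty$,
$$\Gamma^*-\underline\Gamma_N\sim C_0\,\underline\kappa\,\rho^N,\qquad\overline\Gamma_N-\Gamma^*\sim C_0\,\overline\kappa\,\rho^N,$$
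and, for each fixed $i\ge1$,
$$\underline\xi_i^{(N)}-\xi_i^*\sim C_i\,\underline\kappa\,\rho^N,\qquad\xi_i^*-\overline\xi_i^{(N)}\sim C_i\,\overline\kappa\,\rho^N.$$

*Remark 6.* For either approximation, $N=\ln(1/\epsilon)/\ln(1/\rho)+O(1)$ variables are therefore necessary and sufficient for accuracy $\epsilon$.

The bound on $\overline\Gamma_N-\underline\Gamma_N$ in [7, Prop. 2] is $pq^{N+w}(B-\sum_{j\le N}\overline\xi_j^{(N)})$. By (14) below, it has order $(q\lambda)^N$. It can thus be improved by a factor of order $\lambda^N$, and by no more.

## VI. Numerical Results

The table evaluates the constants in Theorem 4 for $p=0.3$. They do not depend on $B$ or $\gamma$.

| $w$ | $\lambda$ | Rate $q\lambda$ of the bound in [7] | True rate $\rho$ | Error ratio $\underline\kappa/\overline\kappa$ |
|---|---|---|---|---|
| 1 | 0.646 | 0.452 | 0.292 | 9.8 |
| 2 | 0.758 | 0.531 | 0.402 | 13.2 |
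| 4 | 0.845 | 0.591 | 0.500 | 20.9 |

The last row corresponds to [7, Fig. 3], where the genie-aided sequence was found to be unexpectedly accurate. Asymptotically, its advantage is a constant factor of about $21$, with no gain in the exponent.

This advantage disappears when arrivals are rare. Let $p\to0$ with $w$ fixed. Then $s^*$ and $1-q\lambda$ are both asymptotic to $\sqrt{p/w}$, while $\overline s=O(p\ln(1/p))$. Hence $\underline\kappa/\overline\kappa\to1$.

## VII. Conclusion

For Bernoulli arrivals and the AWGN channel, the online and offline problems have closed-form solutions, but no problem with a finite positive lookahead window does, in the sense of Definition 1. The implicit characterization in [7] can be condensed into a single functional equation, and its two approximations converge at exactly the rate $q\lambda^2$. The obstruction for the policy persists, at low battery levels, for all packetized arrivals. Our proofs do not cover continuously distributed arrivals or the throughput under non-Bernoulli arrivals.

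## Appendix A: Proofs of Results in Section III

*Proof of Theorem 1:* One backward step of (2) is the rational map
$$T(b,x)\triangleq(b+m,m),\qquad\text{where}\quad\frac1{1+m}=\frac p{1+b/w}+\frac q{1+x}.$$
It is holomorphic on $\mathbb H^2$ and maps $\mathbb H^2$ into itself, because reciprocation exchanges the two half-planes. It also maps $(0,\infty)^2$ into itself.

The map $T$ fixes the origin, where its Jacobian is
$$\begin{pmatrix}1+p/w&q\\p/w&q\end{pmatrix}.$$
The eigenvalues are $1/\lambda$ and $q\lambda$, and $\mathbf e=(1,1-\lambda)$ is an eigenvector for $1/\lambda$. Choose a norm in which the Jacobian has norm $1/\lambda$. Fix $\Lambda\in(\lambda^{-1},\lambda^{-2})$ and a ball about the origin on which $T$ is $\Lambda$-Lipschitz.

Define $\Phi_0(z)=z\mathbf e$ and $\Phi_{n+1}(z)=T(\Phi_n(\lambda z))$. Near zero, $\|\Phi_1(z)-\Phi_0(z)\|\le C|z|^2$. Choose $\epsilon$ so small that this holds for $|z|\le\epsilon$, and that $\epsilon\|\mathbf e\|+C\epsilon^2/(1-\Lambda\lambda^2)$ is less than the radius of the ball. By induction, all $\Phi_n(z)$ with $|z|\le\epsilon$ lie in the ball, and
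$$\|\Phi_{n+1}(z)-\Phi_n(z)\|\le C(\Lambda\lambda^2)^n|z|^2.$$
Thus $\Phi_n$ converges to a real holomorphic map $\Phi=(\mathcal B,\mathcal X)$ with $\Phi(0)=0$, $\Phi'(0)=\mathbf e$, and
$$\Phi(z)=T(\Phi(\lambda z)).\tag{9}$$

Each $\Phi_n$ maps the upper half-disc into $\mathbb H^2$. So does $\Phi$, by the open mapping theorem applied to its nonconstant components. Repeated use of (9) now extends $\Phi$ meromorphically to $\mathbb C$, with $\Phi(\mathbb H)\subset\mathbb H^2$.

Equation (9) gives (5) and $\mathcal X(z)=\mathcal B(z)-\mathcal B(\lambda z)$. A real meromorphic function that preserves $\mathbb H$ has no nonreal poles, and it is locally injective and orientation preserving at each real point. This proves 1) and 2).

We have $\Phi(z)\in(0,\infty)^2$ for small $z>0$, and hence, by (9), for all $z>0$. So $\mathcal B$ and $\mathcal X$ are finite and increasing on $[0,\infty)$. Moreover,
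$$\mathcal B(\lambda^{-n})\ge\sum_{j=1}^n\mathcal X(\lambda^{-j})\ge n\mathcal X(1)\to\infty.$$
If $\mathcal B(z)=B$ with $z>0$, the positive sequence $\xi_i=\mathcal X(\lambda^{i-1}z)$ has $r_i=\mathcal B(\lambda^iz)\to0$. It satisfies (2) by (5), so it is the optimal sequence. ∎

*Proof of Proposition 1:* We use the envelope argument of [17]. Write the maximum of (1) or (3) as $\mathcal G(B)+pq^wV(B)$. The function $V$ is concave, since the objective is jointly concave in $(B,\xi)$ on a convex set. Also $V(0+)=0$.

Let $\xi_1>0$ be the optimal first action. Changing $B$ and $\xi_1$ by the same amount $d$ leaves every $r_k$ with $k\ge1$ unchanged. Hence
$$V(B+d)\ge V(B)+\mathcal R(\xi_1+d)-\mathcal R(\xi_1),\qquad|d|<\xi_1.$$
A concave function touched from below by a differentiable function has the same derivative at the point of contact. Thus $V'(B)=\mathcal R'(\xi_1)$, and the result follows by integration. ∎

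## Appendix B: Proofs of Results in Section IV

We use the coordinates $y=w+b$ and $v=1+x$, and put $c\triangleq pw$. In these coordinates, the inverse of $T$ is
$$F(y,v)=\Big(Y,\ \frac{qvY}{Y-cv}\Big),\qquad Y\triangleq y+1-v.$$
The map $\Psi\triangleq(w+\mathcal B,1+\mathcal X)$ satisfies $\Psi(\lambda z)=F(\Psi(z))$ and $\Psi(0)=(w,1)$.

For $j\ne-1$, we have $Y-cv\neq0$ at $(j,0)$. Near this point, $F$ is biholomorphic and preserves the line $v=0$, and
$$F(j,0)=(j+1,0),\qquad DF(j,0)=\begin{pmatrix}1&-1\\0&q\end{pmatrix}.\tag{10}$$
In particular, $F$ sends the tangent direction $dy/dv=s$ to the direction $(s-1)/q$.

**Lemma 1.** The function $\omega$ is not algebraic, and $\mathcal B$ has infinitely many poles.

*Proof:* We first find $z_1<0$ with $\mathcal B(z_1)=-w$. If $\mathcal B$ has poles, the largest one, $z_0$, is negative, and $\mathcal B$ increases from $-\infty$ to $0$ on $(z_0,0]$. Suppose instead that $\mathcal B$ has no pole and omits $-w$ on $\mathbb R$. Then it has a finite limit at $-\infty$, so $\mathcal X(z)\to0$ as $z\to-\infty$. This is impossible, since $\mathcal X$ is then strictly increasing on $\mathbb R$ and $\mathcal X(0)=0$.

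Write $\Psi(z)=(y(z),v(z))$, so that $y(z_1)=0$. If $v(z_1)=0$, then (10) gives $\Psi(\lambda^kz_1)=(k,0)$ for all $k\ge0$, contradicting continuity at zero. Hence $1/v$ is regular at $z_1$. By (5),
$$\frac1{v(z/\lambda)}=\frac c{y(z)}+\frac q{v(z)},$$
and the right side has a pole at $z_1$. Thus $v(z_1/\lambda)=0$ and $y(z_1/\lambda)=y(z_1)-1+v(z_1/\lambda)=-1$. Applying (10) backwards gives
$$\Psi(z_1/\lambda^k)=(-k,0),\qquad k\ge1.$$

An irreducible polynomial vanishing on $\Psi$ would vanish at infinitely many points of the line $v=0$. It would be a constant multiple of $v$, contrary to $v(0)=1$. So $\omega$ is not algebraic.

Also, $\mathcal X$ equals $-1$ at infinitely many real points and is strictly increasing between its poles. It therefore has infinitely many poles, and so does $\mathcal B$. ∎

The next lemma makes precise the familiar principle that an equation of order $n$ has at most $n$ free parameters, even at a singular point.

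**Lemma 2.** Let $Q(t,y,y',\ldots,y^{(n)})$ be a nonzero complex polynomial, and let $J$ be a set of $n+1$ nonnegative integers. Then some nonzero polynomial in $(a_j)_{j\in J}$ vanishes for every power series solution $y=\sum_ja_jt^j$ of $Q=0$.

*Proof:* Suppose not. The polynomials in $\mathbb C[a_0,a_1,\ldots]$ that vanish on all solutions form an ideal disjoint from the multiplicative set $\mathbb C[a_j:j\in J]\setminus\{0\}$. Enlarge it to a prime ideal with the same property, and let $\mathbb K$ be the fraction field of the quotient. Then $y=\sum_ja_jt^j\in\mathbb K[[t]]$ solves $Q=0$, and its coefficients $a_j$, $j\in J$, are algebraically independent over $\mathbb C$.

Among the nonzero complex polynomials of order at most $n$ that annihilate this $y$, choose $Q_1$ of least total degree in $y,\ldots,y^{(n)}$. By minimality, its partial derivatives in these variables do not all vanish at $y$. So
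$$\sum_{i=0}^n\frac{\partial Q_1}{\partial y^{(i)}}(t,y,\ldots,y^{(n)})\,u^{(i)}=0$$
is a nonzero linear differential equation for $u$ over $\mathbb K((t))$. Its solution space has dimension at most $n$ over $\mathbb K$.

By algebraic independence, there are $\mathbb C$-derivations $\partial_j$ of $\mathbb K$, for $j\in J$, with $\partial_ja_j=1$ and $\partial_ja_k=0$ for $k\in J\setminus\{j\}$. Acting on coefficients, they commute with $d/dt$. Applying them to $Q_1=0$ shows that the $n+1$ series $\partial_jy$ solve the linear equation. Their coefficients with indices in $J$ form the identity matrix, so they are linearly independent. This is a contradiction. ∎

*Proof of Proposition 2:* By analyticity, an equation that holds on an interval also holds near $b=0$. So suppose that $\varphi(y)\triangleq1+\omega(y-w)$ satisfies
$$P(y,v,v_1,\ldots,v_n)=0,\qquad v_j=d^jv/dy^j,$$
near $y=w$. Take $n$ minimal and $P$ irreducible. By Lemma 1, $n\ge1$. By minimality, every polynomial relation for $\varphi$ of order at most $n$ is a multiple of $P$.

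Let $S=\partial P/\partial v_n$. Let $\Delta(y,v,\ldots,v_{n-1})$ be the product of the leading coefficient and the discriminant of $P$ with respect to $v_n$. This is a nonzero polynomial. Below, the $k$-*jet* of a smooth curve at a point means its Taylor data through order $k$, including the point itself.

*Step 1: An invariant class of solutions.* Let $\mathcal C=\Psi(\{|z|<\epsilon\})$ with $\epsilon$ small. This is a piece of the graph of $\varphi$, on which $Y-cv\ne0$, and $F(\mathcal C)\subset\mathcal C$.

An *arc* is a germ at $t=0$ of a holomorphic map $t\mapsto(y(t),v(t))$. Let $\mathcal I$ be the set of complex polynomials in $y$, $v$, and their $t$-derivatives that vanish on every arc lying in $\mathcal C$. Call an arc *admissible* if all members of $\mathcal I$ vanish on it. We need three properties.

(a) *If $\alpha$ is admissible and $Y-cv\ne0$ at $\alpha(0)$, then $F\circ\alpha$ is admissible.*

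To see this, substitute $F$ into a member of $\mathcal I$ and clear the denominator, which is a power of $Y-cv$. The result belongs to $\mathcal I$ because $F(\mathcal C)\subset\mathcal C$.

(b) *There is a nonzero polynomial differential equation $\widetilde P=0$ of order at most $n$, for $y$ as a function of $v$, that holds on every admissible arc with $y'(0)v'(0)\ne0$.*

Rewriting $P$ in terms of $t$-derivatives and multiplying by a high power of $y'$ gives a member of $\mathcal I$. So such an arc satisfies $P=0$. Exchanging the dependent and independent variables is a birational change of the derivatives of order at most $n$, and it turns $P$ into $\widetilde P$.

(c) *Every $(n-1)$-jet with $\Delta\ne0$ is the jet of an admissible arc of the form $(y_0+t,v(t))$.*

At such a jet, $P$ has a simple root in $v_n$. The implicit function theorem and Cauchy's existence theorem give a solution of $P=0$ with this jet, on which $S\ne0$.

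Now take a member of $\mathcal I$ and set $y'=1$ and $y''=y'''=\cdots=0$. This gives a differential polynomial $Q_0$ that vanishes on $\varphi$. For $j\ge1$, the $j$th total derivative of $P$ is $Sv_{n+j}$ plus terms of lower order. Hence some $S^mQ_0$ is congruent, modulo these derivatives, to a polynomial of order at most $n$. That polynomial vanishes on $\varphi$, so it is a multiple of $P$. Therefore $Q_0$ vanishes on our solution, which proves (c).

*Step 2: Many admissible arcs cross the line $L=\{Y=0\}$.* The equation $P=0$ might be singular along $L$, so we first work on a preimage of $L$.

The line $L$ passes through $(-1,0)$ with $dy/dv=1$. By (10), $F^k$ maps a neighborhood of $(-k-1,0)$ biholomorphically onto a neighborhood of $(-1,0)$. Let $L_k$ be the germ at $(-k-1,0)$ of the preimage of $L$. Its direction there is
$$dy/dv=1+q+\cdots+q^k=(1-q^{k+1})/p.$$

No nonzero polynomial $Q(y,v,v_1)$ vanishes on the $1$-jets of all the $L_k$. Otherwise, since $v\not\equiv0$ on each $L_k$, we could divide by a power of $v$ and assume that $Q(y,0,v_1)\not\equiv0$. We would then have
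$$Q\big(-k-1,\,0,\,p/(1-q^{k+1})\big)=0\quad\text{for all }k.$$
This is impossible, because the sequences $k$ and $q^k$ are algebraically independent.

If $n\ge2$, let $Q(y,v)$ be a nonzero coefficient of $\Delta$, viewed as a polynomial in $v_1,\ldots,v_{n-1}$. If $n=1$, let $Q=\Delta P$. For some $k$, we obtain an open piece of $L_k$, as close to $(-k-1,0)$ as we like, on which $v\ne0$ and $Q\ne0$.

- If $n\ge2$, consider the $(n-1)$-jets that are based on this piece, are transverse to it, and have $\Delta\ne0$. They form a nonempty open set among the jets based on $L_k$. By (c), each is the jet of an admissible arc.
- If $n=1$, then (c) gives an admissible arc through each point of the piece. It is transverse to $L_k$, because $P$ vanishes on its tangent but not on that of $L_k$.

Apply $F^k$ and use (a). We obtain a nonempty open set $O\subset\mathbb C^n$ such that, for each $(u_0,\ldots,u_{n-1})\in O$, some admissible arc crosses $L$ transversally and satisfies
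$$1/v=u(Y)=u_0+u_1Y+\cdots+u_{n-1}Y^{n-1}+O(Y^n).\tag{11}$$

*Step 3: The contradiction.* At the base point of an arc (11), we have $Y-cv=-cv\ne0$. Its image under $F$ is therefore admissible. The image passes through $(0,0)$, has $y$ as a local parameter, and satisfies
$$v=\frac{-qy}{c-y\,u(y)}=-\frac qc\,y-\frac q{c^2}\sum_{j=0}^{n-1}\big(u_j+\pi_j(u_0,\ldots,u_{j-1})\big)y^{j+2}+O(y^{n+2})$$
for certain polynomials $\pi_j$. The dependence on the $u_j$ is triangular. Hence these curves realize a nonempty open subset of the $(n+1)$-jets at $(0,0)$ with direction $dy/dv=s_0\triangleq-c/q$.

For every $k\ge0$, the map $F^k$ is biholomorphic near $(0,0)$ and sends this point to $(k,0)$. It sends the direction $s_0$ to $s_k$, where $s_{k+1}=(s_k-1)/q<0$. We thus obtain admissible curves
$$y=k+s_kv+a_2v^2+a_3v^3+\cdots$$
for which $(a_2,\ldots,a_{n+1})$ fills a nonempty open subset of $\mathbb C^n$. By (b), they all solve $\widetilde P=0$.

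A polynomial in $(a_0,a_2,\ldots,a_{n+1})$ that vanishes on all these solutions vanishes identically on each hyperplane $a_0=k$. It is therefore zero. This contradicts Lemma 2. ∎

*Proof of Proposition 3:* We use the following consequence of Lindelöf's theorem [18, Ch. 12]. If a bounded holomorphic function on $\mathbb H$ has limits along two paths in $\mathbb H$ that tend to $\infty$, then the limits are equal.

The function $(\mathcal B-i)/(\mathcal B+i)$ is bounded on $\mathbb H$. By Theorem 1, it tends to $1$ along a path sufficiently close to the positive real axis. Therefore
$$\mathcal B\text{ has no finite limit along any path in }\mathbb H\text{ that tends to }\infty.\tag{12}$$

*Step 1: Canonical coefficients.* A *branch* at $\beta\in\mathbb C$ is a holomorphic germ $\zeta$ at $\beta$ with $\mathcal B\circ\zeta=\mathrm{id}$. Branches at points of $\mathbb H$ take values in $\mathbb H$, since $\mathcal B$ preserves both half-planes and the extended real line.

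Let $m$ be the least positive integer such that
$$\det(h_j\circ\zeta_k)_{j,k=1}^m\equiv0\tag{13}$$
for all branches $\zeta_1,\ldots,\zeta_m$ at any common point of $\mathbb H$. By (7), $m\le\ell$. By the identity theorem and conjugation, (13) also holds at every other point of $\mathbb C$. If $m=1$, then $h_1=0$ and we are done. Assume that $m\ge2$.

Call $m-1$ branches at a common point *good* if $\det(h_j\circ\zeta_k)_{j,k=1}^{m-1}\not\equiv0$. Let $\Omega$ be the set of points that carry a good tuple. It is open and symmetric under conjugation, and it contains a point $\beta_1\in\mathbb H$ by the minimality of $m$.

For a good tuple, Cramer's rule gives unique meromorphic germs $G_1,\ldots,G_{m-1}$ such that
$$h_m\circ\zeta=\sum_{j<m}G_j\cdot(h_j\circ\zeta)$$
for each $\zeta$ in the tuple. By (13), this identity holds for every branch at that point. The $G_j$ are thus independent of the tuple, and they define single-valued meromorphic functions on $\Omega$. It suffices to show that they are rational.

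*Step 2: Extension to $\mathbb C$.* Let $\beta_0\in\mathbb H\cup\mathbb R$ with $\beta_0\neq\beta_1$. The critical values of $\mathcal B$ form a countable set. So there is a circular arc $\sigma:[0,1]\to\mathbb C$ from $\beta_1$ to $\beta_0$ whose interior lies in $\mathbb H$ and avoids them.

Suppose that a branch $\zeta$ has been continued along $\sigma$ for $s<s_0$. The cluster set of $\zeta(\sigma(s))$ as $s\uparrow s_0$ is connected. It lies in the countable set $\mathcal B^{-1}(\sigma(s_0))\cup\{\infty\}$, so it is a single point. By (12), this point is finite. If $s_0<1$, it is not a critical point, and the continuation proceeds beyond $s_0$.

A good tuple at $\beta_1$ therefore continues along $\sigma([0,1))$, and it remains good. Each member converges to a preimage of $\beta_0$. Near $\beta_0$, all members are holomorphic functions of $(\beta-\beta_0)^{1/d}$ for some integer $d$. So $\Omega$ contains a punctured disc about $\beta_0$, and the $G_j$ are meromorphic in $(\beta-\beta_0)^{1/d}$. Being single-valued, they are meromorphic at $\beta_0$. By conjugation, they are meromorphic on all of $\mathbb C$.

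*Step 3: Extension to $\infty$.* Since $\mathcal B$ has no real critical point, Step 2 gives a good tuple at a real point. Its members take real values on the real axis.

By Theorem 1 and Lemma 1, the poles of $\mathcal B$ form a sequence tending to $-\infty$. They divide $\mathbb R$ into intervals, each of which has a simple pole as its left endpoint and is mapped increasingly onto $\mathbb R$. Each member of the tuple thus continues along the real axis and tends to a simple pole as $\beta\to-\infty$. There it coincides with a local inverse of $\mathcal B$ that is holomorphic at $\beta=\infty$.

By Cramer's rule, each $G_j$ agrees on a half-line with a function meromorphic at $\infty$. It is therefore rational. The identity theorem now gives $h_m=\sum_{j<m}(G_j\circ\mathcal B)h_j$ on $\mathbb C$. ∎

*Proof of Corollary 1:* By Theorem 1, $\omega(r_i^*)=\xi_{i+1}^*$, and the positive numbers $r_i^*$ tend to zero. In part 1), it follows that $h=\omega$ near zero, so Theorem 2 applies.

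For part 2), suppose that $\sum_jP_j(i)\xi_{i+j}^*=0$ for all large $i$, where $Q(i,t)=\sum_jP_j(i)t^j$ is a nonzero polynomial. Write $\mathcal X(z)=\sum_mc_mz^m$ near zero. With $z=\mathcal B^{-1}(B)>0$, we obtain
$$\sum_mc_m(\lambda^{i-1}z)^mQ(i,\lambda^m)=0\quad\text{for all large }i.$$
Infinitely many $c_m$ are nonzero, since $\mathcal X$ has poles. Also, $Q(\cdot,t)\equiv0$ for only finitely many $t$. Let $m$ be the least index with $c_mQ(\cdot,\lambda^m)\not\equiv0$. For large $i$, its term has modulus at least a positive multiple of $\lambda^{mi}$. The remaining terms sum to $O(i^d\lambda^{(m+1)i})$ for some $d$, which is a contradiction. ∎

*Proof of Theorem 3:* We may assume that $\eta\le B$. By (8), the process
$$\sum_{t<n}(\mathcal R(A_t)-g)+\mathcal H(S_n)$$
is a supermartingale under every policy and a martingale under $\mathcal A^*$. Its increments are bounded, so optional stopping applies at every stopping time with finite mean.

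*Step 1: A bound on the marginal value of energy.* Put
$$\theta=\frac\eta{w+1},\qquad m=\Big\lceil\frac{2B}\eta\Big\rceil,\qquad\nu=1-p^m+p^m\mathcal R'(\theta/2)<1.$$
We claim that, for every window $\mathbf e$,
$$\mathcal H(b+d,\mathbf e)-\mathcal H(b,\mathbf e)\le\nu d\qquad\text{if }\eta\le b\le b+d\le B.$$
By telescoping, it suffices to treat $d\le\theta/2$.

Run $\mathcal A^*$ from $(b+d,\mathbf e)$, with levels $B_t$ and actions $A_t$. Run a second system from $(b,\mathbf e)$ with the same arrivals, and denote its levels by $B_t'$. Let it spend
$$A_t'=\begin{cases}A_t-(B_t-B_t'),&A_t\ge\theta,\\ \min\{A_t,B_t'\},&A_t<\theta.\end{cases}$$
These actions are feasible. The deficit $B_t-B_t'$ stays nonnegative and decreases in each slot by at least $A_t-A_t'\ge0$. Since $\mathcal R'\le1$, the second system loses at most $d$ in total reward.

The systems merge as soon as $A_t\ge\theta$ or $B_t'=B$. Until then, a positive arrival either fills the second battery or raises its level by at least $\eta-\theta\ge\eta/2$. Any run of $m$ positive arrivals therefore forces a merger, so the merging time has finite mean.

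With probability $p^m$, the arrivals $E_{w+2},\ldots,E_{w+1+m}$ are all positive. On this event, the merger occurs by time $w+1+m$. Before the merger, $B_t'\ge\eta-w\theta=\theta$ for $t\le w+1$, and $B_t'\ge\eta$ for later $t$. The actions can thus differ only in a slot with $A_t\ge\theta$, where the loss is at most $\mathcal R'(\theta/2)d$. The expected loss is at most $\nu d$, and optional stopping at the merging time proves the claim.

*Step 2: Reduction to (1).* Choose $b_0\in(0,B]$ with $\mathcal R'(b_0)>\nu$. Start from $(b,0,\ldots,0)$ with $0<b<b_0$, and let $\tau$ be the first $t\ge2$ with $E_t>0$. By optional stopping, $\mathcal A^*$ maximizes
$$\mathbb E\Big[\sum_{t<\tau}\mathcal R(A_t)+\mathcal H(S_\tau)\Big].$$

Let $\ell$ be the energy left after slot $\tau-1$. Since $w\ge1$, the transmitter knows in that slot that an arrival comes next, so it could spend $\ell$ as well. This gains at least $\mathcal R'(b_0)\ell$. By Step 1, it lowers $\mathcal H(S_\tau)$ by at most $\nu\ell$. Hence $\ell=0$ almost surely under $\mathcal A^*$.

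All policies with $\ell=0$ have the same $S_\tau$. Among them, $\mathcal A^*$ therefore maximizes $\mathbb E\sum_{t<\tau}\mathcal R(A_t)$. Let $\xi_k$ be its action in slot $k$ when no arrival has been seen, and put $r_k=b-\sum_{j\le k}\xi_j$. With probability $pq^{k-1}$, an arrival is first seen in slot $k+1$, and $w$ slots then remain. By concavity,
$$\mathbb E\sum_{t<\tau}\mathcal R(A_t)\le\sum_{k\ge1}q^{k-1}\big(\mathcal R(\xi_k)+pw\mathcal R(r_k/w)\big).$$
For any feasible sequence $(\xi_k)$, even spreading over the last $w$ slots attains equality and has $\ell=0$. Thus the sequence used by $\mathcal A^*$ maximizes (1) with $B=b$. By uniqueness, $\xi_1=\omega(b)$. ∎

## Appendix C: Proofs of Results in Section V

*Proof of Theorem 4:*

*Step 1: Positivity of the constants.* The inequality $s^*<\underline s$ follows from $\lambda>w/(w+1)$.

In the genie-aided problem, $K=w+J$ with $P\{J=j\}=pq^j$. Consider the $K$ numbers consisting of $(1-\lambda)\lambda^{i-1}$ for $1\le i\le J$ and $w$ copies of $\lambda^J/w$. They sum to one. Their sum of squares is thus at least $1/K$, with strict inequality when $J\ge2$. Taking expectations and using $\chi(\lambda)=0$ gives
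$$\overline s=\mathbb E\frac1K<\frac{q(1-\lambda)^2+p/w}{1-q\lambda^2}=s^*.$$

*Step 2: Uniform decay.* Let $(\xi_i)_{i=1}^N$ be either approximation, and put $s=\mathbb E[1/K]$. We allow any capacity $b\in(0,B]$. The bounds below are uniform in $b$ and $N$, while limits are taken with $b$ fixed.

Equations (2) and (4) give $\mathcal R'(\xi_i)\le p\mathcal R'(r_i/w)+q$ for $i\le N$. Hence
$$\xi_i\ge\frac{p\,r_i}{w+B}.$$
The same holds for the optimal sequence. Since $r_{i-1}=r_i+\xi_i$, all of $\xi_i,r_i,\xi_i^*,r_i^*$ are $O(\sigma^i)$ for some fixed $\sigma<1$.

*Step 3: Propagation of the error.* Put $\delta_i=\xi_i-\xi_i^*$ and $D_i=\sum_{j\le i}\delta_j=r_i^*-r_i$. Subtracting the two copies of (2) gives
$$q\,a_{i+1}\delta_{i+1}=a_i\delta_i+\frac pw\,d_iD_i,\qquad i<N,$$
where
$$a_i=\frac1{(1+\xi_i)(1+\xi_i^*)},\qquad d_i=\frac1{(1+r_i/w)(1+r_i^*/w)}.$$
Thus $(D_{i+1},\delta_{i+1})^{\mathsf T}=M_{i,N}(D_i,\delta_i)^{\mathsf T}$. The entries of $M_{i,N}$ are those of the positive matrix
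$$M=\begin{pmatrix}1+p/(wq)&1/q\\p/(wq)&1/q\end{pmatrix},$$
multiplied by factors $\exp(O(\sigma^i))$. For fixed $i$, the matrix $M_{i,N}$ converges to a limit $M_{i,\infty}$ that is the same for both approximations.

The eigenvalues of $M$ are $\lambda$ and $\mu=1/(q\lambda)$. Hence $\mu^{-n}M^n$ converges to a positive rank-one matrix $\Pi$, whose range is spanned by $(1,1-q\lambda)^{\mathsf T}$. Define
$$\mathbf u_N=\mu^{-N}M_{N-1,N}\cdots M_{1,N}(1,1)^{\mathsf T},$$
so that $(D_N,\delta_N)^{\mathsf T}=\delta_1\mu^N\mathbf u_N$. By positivity and the summability of $\sigma^i$, the entries of $\mathbf u_N$ lie between two positive constants.

For fixed $n$, replacing the factors with $i\ge n$ by $M$ changes each entry of $\mathbf u_N$ by a factor $\exp(O(\sigma^n))$. Every limit point of $(\mathbf u_N)$ is therefore within such a factor of
$$\mu^{-n}\,\Pi\,M_{n-1,\infty}\cdots M_{1,\infty}(1,1)^{\mathsf T}.$$
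Letting $n\to\infty$ shows that $\mathbf u_N\to A(1,1-q\lambda)^{\mathsf T}$, where $A>0$ is the same for both approximations.

*Step 4: The terminal condition.* Let $s_N=\xi_N/r_N$ and $s_N^*=\xi_N^*/r_N^*$. Both lie in $[p/(w+B),1/w]$. Expanding (4) at $r_N=0$ gives $s_N\to s$. Theorem 1 gives $s_N^*\to s^*$ and $r_N^*\sim z\lambda^N$, where $z=\mathcal B^{-1}(b)>0$.

Let $t_N>0$ be the ratio of the second entry of $\mathbf u_N$ to the first. Then $\delta_N=t_ND_N$ and $t_N\to1-q\lambda$. Since $\delta_N=s_N(r_N^*-D_N)-s_N^*r_N^*$, we obtain
$$D_N=\frac{s_N-s_N^*}{s_N+t_N}\,r_N^*\sim\kappa z\lambda^N,\qquad\kappa\triangleq\frac{s-s^*}{s+1-q\lambda}.\tag{14}$$
Here $\kappa=\underline\kappa$ for the truncated problem and $\kappa=-\overline\kappa$ for the genie-aided one. As $\lambda/\mu=\rho$, it follows that
$$\delta_1\sim(z/A)\,\kappa\,\rho^N.$$
For fixed $i$, the ratio $\delta_i/\delta_1$ has a positive limit determined by the matrices $M_{j,\infty}$. This proves the assertions about the sequences.

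*Step 5: The throughput.* Let $\Gamma_N$ be the value of the chosen approximation. By Proposition 1,
$$\Gamma^*-\Gamma_N=pq^w\int_0^Ba_1(b)\,\delta_1(b)\,db.$$
We have $r_N^*\le\mathcal B(\lambda^N\mathcal B^{-1}(B))=O(\lambda^N)$ uniformly in $b$. The equality in (14) and the bounds on $\mathbf u_N$ then show that $\rho^{-N}\delta_1(b)$ is uniformly bounded. Dominated convergence gives $\Gamma^*-\Gamma_N\sim C_0\kappa\rho^N$, where
$$C_0=pq^w\int_0^B\frac{\mathcal B^{-1}(b)}{A(b)\,(1+\omega(b))^2}\,db>0.\qquad∎$$
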